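\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tU}{\tilde{U}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\hP}{\hat{P}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\uin}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}

\title{Releasing All Principal Components with Pure Differential Privacy\\ and Nearly Instance-Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
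\maketitle

\begin{abstract}
We ask how accurately the eigenvectors of a given covariance matrix can be published under pure differential privacy. The local sensitivity of a principal subspace is of the order of its inverse eigengap. The best general guarantee in terms of this gap is larger by a factor of $d/\epsilon$, where $d$ is the dimension.

We show that the dimension can be replaced by a local count of eigenvalues, and that all principal subspaces together cost only polylogarithmically more than one. A single polynomial-time $\epsilon$-private algorithm outputs an orthonormal basis whose first $k$ vectors, for every $k$ at once, span the leading $k$-dimensional eigenspace up to an angle of $\tO\big(\max_{i\le k<j}\frac{j-i}{\epsilon(\lambda_i-\lambda_j)}\big)$. In particular, if all eigengaps are at least $g$, the whole eigenbasis is released with spectral error $\tO(1/(\epsilon g))$. For every sample, every $k$ and every unitarily invariant norm, the error is locally minimax among all $\epsilon$-private algorithms, up to logarithmic factors. Among algorithms that depend only on the covariance matrix, the same output is nearly optimal for every weighting of the eigenvectors, even against competitors that know the spectrum, the weights and the norm.
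\end{abstract}

\section{Introduction}
\emph{Differential privacy} constrains an algorithm on every pair of neighboring samples, including very unstable ones. Accuracy matters only on the sample at hand. One therefore hopes for private algorithms whose error reflects the stability of the actual input.

\emph{Principal component analysis} (PCA) is a natural test of this hope. A single record can turn the leading eigenvector by a right angle, but it hardly moves it when the eigengap is large. Gilad-Bachrach and Gonen \cite{GG} used smooth sensitivity \cite{NRS} to calibrate noise to this gap. For pure privacy and one eigenvector, their error exceeds the local sensitivity by a factor of $d^{3/2}/\epsilon$. Optimal covariance release \cite{DN,DMN} lowers the factor to $d/\epsilon$, which cannot be improved when only one gap is specified \cite{CSS}. This leaves open how much error a given spectrum really forces. It also leaves open whether that error can be attained for many components together, as is needed when the rank is chosen after the release.

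We answer both questions up to logarithmic factors. Our algorithm zooms in on the spectrum. It first locates the eigenspaces of wide intervals of eigenvalues, and then works inside each of them to locate the eigenspaces of narrower intervals. The noise thus scales with the number of eigenvalues in the current interval. The key fact is that one record has bounded \emph{total} influence on all the intervals of a given width, so the privacy budget is divided only among logarithmically many widths.

\subsection{Problem Definition}
A sample $S=(x_1,\ldots,x_n)$ consists of vectors in the unit ball of $\reals^d$, where $d\ge2$. Two samples are \emph{neighbors} if one is obtained from the other by adding a vector. An algorithm $\mathcal{A}$ is \emph{$\epsilon$-private} if $\Pr[\mathcal{A}(S)\in E]\le e^{\epsilon}\Pr[\mathcal{A}(S')\in E]$ for all neighbors $S,S'$ and all events $E$. We assume $\epsilon\in(0,1]$, and we work with the unnormalized covariance matrix
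\[
A=A(S)=\sum_{i=1}^n x_ix_i^\top=U\Lambda U^\top,\qquad \Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_d),\quad \lambda_1\ge\cdots\ge\lambda_d .
\]
The goal is to publish an orthogonal matrix $\tU$ that can be used in place of $U$. Let $P_k$ and $\tP_k$ be the projections onto the first $k$ columns of $U$ and $\tU$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the trace norm, and $\uin{\cdot}$ for an arbitrary unitarily invariant norm. We use two notions of accuracy.

\medskip
\noindent\textbf{Subspace error:} the quantity $\uin{\tP_k-P_k}$. In the spectral norm this is the sine of the largest principal angle.

\medskip
\noindent\textbf{Weighted error:} the quantity $\uin{\tU D\tU^\top-UDU^\top}$, where $D$ is a \emph{weight matrix}, that is, a real diagonal matrix with $D_{ii}=D_{jj}$ whenever $\lambda_i=\lambda_j$. Suitable weights give a principal subspace, a single eigenvector, a low-rank approximation or a whitening transform.

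\medskip
The letters $c,C,C_0,C_1,\ldots$ denote positive absolute constants, and $[X,Y]=XY-YX$. Running times refer to exact real arithmetic, with eigendecomposition as a primitive.

\section{Algorithms and Main Result}
The following quantity takes the place of the eigengap.

\begin{definition}\textbf{(Mean gap)}
A \emph{cut} is an index $k\in[d-1]$, viewed as separating $k$ from $k+1$. Its \emph{mean gap} is
\[
g_k=\min_{i\le k<j}\frac{\lambda_i-\lambda_j}{j-i}.
\]
\end{definition}

Note that $(\lambda_k-\lambda_{k+1})/(d-1)\le g_k\le\lambda_k-\lambda_{k+1}$. The algorithm has three ingredients.

\medskip
\noindent\textbf{Windows.} Given an integer $L$, halve the root interval $[0,2^L/\epsilon)$ repeatedly until the pieces have length $1/\epsilon$. The intervals of this binary tree are the \emph{windows}, and $p(w)$ denotes the parent of $w$. Fix a smooth function $h:\reals\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $w=[a,a+\eta)$ define
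\[
h_w(t)=h\Big(\frac{t-a}{\eta}\Big),\qquad \phi_w(t)=h_w(t+\eta)-h_w(t-3\eta),\qquad \psi_w=h_w-h_{p(w)} .
\]
The bump $\phi_w$ takes values in $[0,1]$ and vanishes outside $[a-2\eta,a+3\eta]$. It equals $1$ on $[a-\eta,a+2\eta]$, which we call the \emph{plateau} of $w$. Both $\phi_w$ and $\psi_w$ vanish outside the plateau of $p(w)$.

\medskip
\noindent\textbf{Queries.} Let $f$ be a function, $b>0$, and $Q=VV^\top$ a projection of rank $m$, where the basis $V\in\reals^{d\times m}$ is computed from $Q$. Draw independent standard Gaussian matrices $G_1,G_2\in\reals^{m\times(2m+1)}$, put $N=G_1G_2^\top$, and let
\[
\texttt{Query}(f,Q,b)=Qf(A)Q+\tfrac b2\,V(N+N^\top)V^\top .
\]
The result is $0$ if $m=0$.

\medskip
\noindent\textbf{Rounding.} Suppose that some cuts are marked \emph{active}, each with an estimate $\hP_k$ and a tolerance $\alpha_k$. The procedure $\texttt{Split}(B,Q)$ receives an interval of indices $B$ and a projection $Q$ of rank $|B|$. If no active cut separates two indices of $B$, it returns an orthonormal basis of the range of $Q$. Otherwise it takes the active cuts inside $B$ of smallest tolerance, and lets $k$ be their median. This cut divides $B$ into $B_+=B\cap[k]$ and $B_-=B\setminus[k]$. Let $Q_+$ project onto the $|B_+|$ leading eigenvectors of $Q\hP_kQ$ within the range of $Q$. The procedure returns $\texttt{Split}(B_+,Q_+)$ followed by $\texttt{Split}(B_-,Q-Q_+)$.

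\begin{algorithm}[ht]
\caption{Private eigenbasis by spectral zooming}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Parameters:} $\epsilon\in(0,1]$ and $\beta\in(0,1)$. The constants $C_0,C_1$ are fixed in Section~\ref{sec:analysis}.
\STATE \textbf{Input:} $A=A(S)$
\STATE Add independent Laplace noise of scale $2/\epsilon$ to each $\lambda_i$ and sort, obtaining $\tl_1\ge\cdots\ge\tl_d$
\STATE Let $L$ be the least integer with $2^L\ge 4d/\beta$ and $2^L>\epsilon\tl_1$
\FOR{each cut $k$}
\STATE Compute the mean gap $\tg_k$ of $\tl$, and let $t_k=\max\{0,(\tl_k+\tl_{k+1})/2\}$
\STATE Let $\alpha_k$ be $C_1L^{7/2}/(\epsilon\tg_k)$ rounded up to an integer power of $2$
\STATE Mark $k$ as active if $\alpha_k\le1/(50L)$
\ENDFOR
\STATE Set $Q_{\mathrm{root}}=I$
\FOR{each non-root window $w$ containing $t_k$ for some active $k$, parents first}
\STATE Let $b_w=2C_0L/(\epsilon|w|)$
\STATE Let $M_w=\texttt{Query}(\phi_w,Q_{p(w)},b_w)$ and $Y_w=\texttt{Query}(\psi_w,Q_{p(w)},b_w)$
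\STATE Let $Q_w$ project onto the eigenvectors of $M_w$ with eigenvalue larger than $1/2$
\ENDFOR
\STATE For each active $k$, let $\hP_k=I+\sum_{w\ni t_k,\ w\neq\mathrm{root}}Y_w$
\STATE Return $\tU=\texttt{Split}([d],I)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is given no rank, norm or gap. In the statements below, $\ell=\log\big(4d(1+\epsilon\lambda_1)/\beta\big)$, and $\tO$ hides powers of $\ell$. Recall that $\lambda_1\le n$.

\begin{theorem}\label{thm:main}\textbf{(Main theorem: all subspaces at once)}
Algorithm~\ref{alg:main} is $\epsilon$-private and runs in time polynomial in $d$ and $L$. For every sample, with probability at least $1-\beta$, we have $L=O(\ell)$ and
\begin{equation}\label{eq:main}
\|\tP_k-P_k\|\le\frac{C\ell^{9/2}}{\epsilon\,g_k}\qquad\text{for all }k\in[d-1].
\end{equation}
\end{theorem}

For example, if $\lambda_i$ is proportional to $i^{-p}$ for a fixed $p>0$, then $g_k$ is of order $\lambda_k/d$. The error is $\tO(d/(\epsilon\lambda_k))$, whereas the eigengap bound is of order $kd/(\epsilon\lambda_k)$. For the full eigenbasis, the entire factor $d$ is saved.

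\begin{corollary}\label{cor:basis}\textbf{(The whole eigenbasis)}
If $\lambda_k-\lambda_{k+1}\ge g>0$ for all $k$, then with probability at least $1-\beta$ the signs of the columns of $U$ can be chosen so that $\|\tU-U\|=\tO(1/(\epsilon g))$.
\end{corollary}

To state the optimality of $\tU$, we group the eigenvalues at each resolution.

\begin{definition}\textbf{(Blocks and complexity)}
For $\gamma>0$, the cuts with $g_k>\gamma$ divide $[d]$ into intervals, called \emph{$\gamma$-blocks}. Let $\osc_\gamma(D)$ be the minimum of $\uin{D-D'}$ over diagonal matrices $D'$ that are constant on each $\gamma$-block, and let
\[
\Phi(D)=\sup_{\gamma\ge1/\epsilon}\frac{\osc_\gamma(D)}{\epsilon\gamma}.
\]
\end{definition}

We call an algorithm \emph{covariance-based} if its output distribution depends on $S$ only through $A(S)$. Covariance perturbation, the exponential mechanism for PCA and Algorithm~\ref{alg:main} are all of this kind.

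\begin{theorem}\label{thm:opt}\textbf{(Main theorem: instance optimality)}
Let $S$ be any sample.
\begin{enumerate}
\item Whenever \eqref{eq:main} holds, every weight matrix and every unitarily invariant norm satisfy
\[
\uin{\tU D\tU^\top-UDU^\top}\le C\ell^{13/2}\,\Phi(D).
\]
\item Fix a weight matrix $D$, a norm, and a covariance-based $\epsilon$-private algorithm $\mathcal{A}$, which may be designed for this $\Lambda$, this $D$ and this norm. There is an orthogonal matrix $R$ such that, on the rotated sample $RS$,
\[
\bE\,\uin{\mathcal{A}(RS)-RUDU^\top R^\top}\ge\frac{c\,\Phi(D)}{\log^2 d}.
\]
\end{enumerate}
\end{theorem}

If $\mathcal{A}$ is rotation equivariant, the lower bound holds on $S$ itself. The upper bound also holds in expectation when $\beta\le1/(1+\epsilon\lambda_1)$, because the weighted error of any orthogonal matrix is at most $2(1+\epsilon\lambda_1)\Phi(D)$.

Part 2 cannot hold for all algorithms. If $S$ consists of $n\gg d/\epsilon$ copies of one unit vector, an algorithm that looks for a repeated record is exponentially accurate on every rotation of $S$. For principal subspaces, the next theorem shows that any such advantage is lost after adding records that do not decrease any of the relevant gaps. Let $\nu(r)$ be the norm of a projection of rank $r$, and put
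\[
\Psi_k(S)=\max_{i\le k<j}\ \min\Big\{1,\frac{j-i}{\epsilon(\lambda_i-\lambda_j)}\Big\}\cdot\nu\big(\min\{k-i+1,\ j-k\}\big).
\]
In the spectral norm, $\Psi_k(S)=\min\{1,1/(\epsilon g_k)\}$.

\begin{theorem}\label{thm:local}\textbf{(Main theorem: arbitrary competitors)}
Let $S$ be any sample with $\lambda_k>\lambda_{k+1}$, and fix a unitarily invariant norm.
\begin{enumerate}
\item Whenever \eqref{eq:main} holds, $\uin{\tP_k-P_k}\le C\ell^{13/2}\,\Psi_k(S)$.
\item For every $\epsilon$-private algorithm $\mathcal{A}$ there is a sample $S'$, obtained by adding $O(kd/\epsilon)$ records to $S$, such that
\[
\bE\,\uin{\mathcal{A}(S')-P_k(S')}\ge c\,\Psi_k(S).
\]
Moreover, $\lambda_i(S')-\lambda_j(S')\ge\lambda_i-\lambda_j$ for all $i\le k<j$, so that $\Psi_k(S')\le\Psi_k(S)$.
\end{enumerate}
\end{theorem}

\section{Related Work}
Purely private PCA through the exponential mechanism was studied in \cite{CSS,KT}, together with packing lower bounds that are linear in $d$. The mechanism was extended to general weights in \cite{MWKTV}. The algorithm of \cite{ADKMV} perturbs the eigenvalues, as we do in our first step, and then samples the eigenvectors one by one, dividing the budget among them.

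The strongest general guarantee we know follows from \cite{DN,DMN}, who analyze the $K$-norm mechanism \cite{HT} for the trace norm. It releases $A$ with spectral error $O(d/\epsilon)$, which is optimal in the worst case. By the Davis--Kahan theorem, the resulting subspace error is $O(d/(\epsilon(\lambda_k-\lambda_{k+1})))$. Up to logarithmic factors, Theorem~\ref{thm:main} is never worse, and it is better by as much as a factor of $d$.

Instance-dependent noise for the leading eigenvector appears in \cite{GG} and, through approximate inverse sensitivity, in \cite{AD}. Two works obtain errors that involve the entire spectrum. Mangoubi and Vishnoi \cite{MV} bound the weighted Frobenius error of the Gaussian mechanism \cite{DTTZ}. Their result gives approximate privacy and assumes gaps of order at least $\sqrt d/\epsilon$. Yun and Dudeja \cite{YD} compute the limiting error of the exponential mechanism for fixed $k$ in terms of averages of inverse gaps. Both analyze a specific mechanism, while our aim is the best error attainable under pure privacy. Other lines of work exploit incoherence \cite{HR,DNcoh} or distributional assumptions \cite{LKJO,CXZ,DS}, under approximate privacy.

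Several of our tools have well-known ancestors. Paying once per level of a binary tree is the idea behind private counting \cite{DNPR,CSSong} and private quantiles \cite{KSS}. Using a coarse private estimate to reduce later noise is central to \cite{KLSU}, and recursive splitting of the spectrum is a standard numerical technique (see \cite{BGKS}). The Cayley transform argument in Lemma~\ref{lem:sens} is adapted from the theory of operator Lipschitz functions \cite{AP}. Compared with counting, there are two new difficulties. A record affects every window, and the subspace in which a window is measured is itself inaccurate.

\section{Analysis}\label{sec:analysis}
We first establish privacy, then accuracy, and finally the lower bounds. We use basic facts from \cite{Bhatia} freely. In particular, projections $P,Q$ of equal rank satisfy $\|P-Q\|=\|(I-Q)P\|=\|(I-P)Q\|$.

\subsection{Joint Sensitivity of the Windows}

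\begin{lemma}\label{lem:sens}
For every smooth compactly supported $f:\reals\to\reals$ there is a constant $C_f$ such that, in any dimension, every symmetric matrix $X$ and every vector $y$ satisfy
\[
\sum_{j\in\mathbb{Z}}\big\|f(X+yy^\top-jI)-f(X-jI)\big\|_*\le C_f\|y\|^2 .
\]
\end{lemma}
\begin{proof}
The map $z(t)=(t-\ii)/(t+\ii)$ sends $\reals$ onto the unit circle without the point $1$. The function $f\circ z^{-1}$, extended by zero, is smooth on the circle. Hence $f(t)=\sum_{q\in\mathbb{Z}}a_qz(t)^q$ with $\sigma:=\sum_q|qa_q|<\infty$.

Let $X'=X+yy^\top$. The matrices $z(X)$ and $z(X')$ are unitary, so telescoping gives $\|z(X')^q-z(X)^q\|_*\le|q|\,\|z(X')-z(X)\|_*$. By the resolvent identity,
\[
z(X')-z(X)=2\ii\,(X'+\ii I)^{-1}yy^\top(X+\ii I)^{-1}.
\]
This matrix has rank at most one, and its trace norm is $2\|(X'+\ii I)^{-1}y\|\,\|(X+\ii I)^{-1}y\|$. Therefore
\[
\|f(X')-f(X)\|_*\le\sigma\Big(y^\top(I+X'^2)^{-1}y+y^\top(I+X^2)^{-1}y\Big).
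\]
Apply this to $X-jI$ and sum over $j$. Since $\sum_j(1+(t-j)^2)^{-1}\le1+\pi$ for every real $t$, we may take $C_f=2(1+\pi)\sigma$.
\end{proof}

In the variable $s=(t-a)/\eta$, the function $\phi_w$ equals $h(s+1)-h(s-3)$, and $\psi_w$ equals either $h(s)-h(s/2)$ or $h(s)-h((s+1)/2)$. Let $C_0$ be the sum of the constants $C_f$ of these three functions. Let $A'=A+xx^\top$ with $\|x\|\le1$. Taking $X=A/\eta$ and $y=x/\sqrt\eta$, we obtain
\begin{equation}\label{eq:level}
\sum_{w:\,|w|=\eta}\Big(\|\phi_w(A')-\phi_w(A)\|_*+\|\psi_w(A')-\psi_w(A)\|_*\Big)\le\frac{C_0}{\eta}.
\end{equation}

The next lemma shows that our noise hides changes of small trace norm. It plays the role of the $K$-norm noise of \cite{DN}, and it is easy to sample exactly.

\begin{lemma}\label{lem:noise}
Let $N=G_1G_2^\top$ for independent standard Gaussian $G_1,G_2\in\reals^{m\times(2m+1)}$. The density $\rho$ of $N$ satisfies $\rho(N+\Delta)\ge e^{-\|\Delta\|_*}\rho(N)$ for all $N$ and $\Delta$. For every $L\ge1$, we have $\|N\|\le CmL$ with probability at least $1-4^{-L}$.
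\end{lemma}
\begin{proof}
Given $G_2$, the $m$ rows of $N$ are independent centered Gaussians with covariance $\Sigma=G_2G_2^\top$. The Wishart density of $\Sigma$ is proportional to $(\det\Sigma)^{m/2}e^{-\tr\Sigma/2}$. The determinants cancel, and
\[
\rho(N)\propto\int_{\Sigma\succ0}\exp\Big(-\tfrac12\tr\Sigma-\tfrac12\tr\big(N\Sigma^{-1}N^\top\big)\Big)\,d\Sigma .
\]
For vectors $u,v$, the matrix
\[
\begin{pmatrix}N\Sigma^{-1}N^\top&N\\N^\top&\Sigma\end{pmatrix}+\begin{pmatrix}uu^\top&uv^\top\\vu^\top&vv^\top\end{pmatrix}
\]
is positive semidefinite. Taking its Schur complement gives
\[
(N+uv^\top)(\Sigma+vv^\top)^{-1}(N+uv^\top)^\top\preceq N\Sigma^{-1}N^\top+uu^\top .
\]
Restrict the integral for $\rho(N+uv^\top)$ to the matrices $\Sigma+vv^\top$ with $\Sigma\succ0$. It follows that $\rho(N+uv^\top)\ge e^{-(\|u\|^2+\|v\|^2)/2}\rho(N)$. Applying this to each term of the singular value decomposition of $\Delta$, with $\|u\|=\|v\|$, proves the first claim. The second follows from the standard bound $\Pr[\|G_i\|>\sqrt m+\sqrt{2m+1}+s]\le e^{-s^2/2}$.
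\end{proof}

\begin{corollary}\label{cor:dp}\textbf{(Pure differential privacy)}
Algorithm~\ref{alg:main} is $\epsilon$-private.
\end{corollary}
\begin{proof}
Adding a record decreases no eigenvalue and increases their sum by at most $1$. Hence $\tl$ is $\epsilon/2$-private. Fix $\tl$, which determines $L$ and the windows to be queried.

Each query is a function of $V^\top f(A)V+b_wN$, where $V$ is determined by earlier answers. By Lemma~\ref{lem:noise}, the conditional densities of this matrix under neighbors $A,A'$ differ by a factor of at most $\exp(\|f(A')-f(A)\|_*/b_w)$, whatever $V$ is. By \eqref{eq:level}, the exponents for one window length sum to at most $\epsilon/(2L)$. There are $L$ lengths, so the queries together cost $\epsilon/2$. The remaining steps do not access the sample.
\end{proof}

\subsection{Zooming In on a Cut}
A direct use of the Davis--Kahan theorem would multiply the error by a constant at each of the $L$ levels. We avoid this by showing that an inherited error creates new error only at second order, as in the Rayleigh--Ritz method.

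\begin{lemma}\label{lem:second}
Let $P,Q$ be projections with $\|(I-Q)P\|\le\vartheta$, and let $0\preceq H\preceq P$. Let $M=QHQ+Z$, where $Z=QZQ$ is symmetric, $\|Z\|\le\zeta$ and $\vartheta^2+\zeta<1/2$. Let $Q'$ project onto the eigenvectors of $M$ with eigenvalue larger than $1/2$. Then $Q'\preceq Q$, and the following hold.
\begin{enumerate}
\item $\rank Q'\le\rank H$, with equality if $H$ is a projection.
\item If $u$ is a unit vector with $Hu=u$, then $\|(Q-Q')u\|\le2(\vartheta^2+\zeta)$.
\item If $u$ is a unit vector with $Pu=u$ and $Hu=0$, then $\|Q'u\|\le2(\vartheta^2+\zeta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $M=QMQ$, we have $Q'\preceq Q$. The matrix $QHQ$ has at most $\rank H$ nonzero eigenvalues. If $H$ is a projection, they coincide with those of $HQH\succeq(1-\vartheta^2)H$. Weyl's inequality now gives the first claim.

In the other two cases $Pu=u$ and $Hu=\mu u$ with $\mu\in\{0,1\}$. As $H=HP$,
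\[
(M-\mu I)Qu=-QH\,P(I-Q)P\,u+Zu ,
\]
and this vector has norm at most $\vartheta^2+\zeta$. The ranges of $Q-Q'$ and $Q'$ are invariant under $M$. On the former, the eigenvalues of $M-I$ are at most $-1/2$. On the latter, the eigenvalues of $M$ exceed $1/2$. Both claims follow.
\end{proof}

Let $\kappa=2\ln(2d/\beta)/\epsilon$, so that $\kappa\le2L/\epsilon$. Let $\mathcal{G}$ be the event that $|\tl_i-\lambda_i|\le\kappa$ for all $i$, and that $\|N\|\le CmL$ in every query. Sorting does not increase the maximal error, so the first condition fails with probability at most $\beta/2$. There are at most $2dL$ queries, so given $\tl$ the second fails with probability at most $2dL\cdot4^{-L}\le\beta/2$. On $\mathcal{G}$ we have $L=O(\ell)$ and $|\tg_k-g_k|\le2\kappa$ for all $k$.

\begin{lemma}\label{lem:zoom}
If $C_1$ is a sufficiently large constant, then on $\mathcal{G}$ every active cut satisfies $\tg_k/2\le g_k\le2\tg_k$ and $\|\hP_k-P_k\|\le\alpha_k$.
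\end{lemma}
\begin{proof}
Take $C_1\ge1$. An active cut has $\tg_k\ge50L/\epsilon\ge25\kappa$, which gives the first claim. It follows that $\delta:=\lambda_k-\lambda_{k+1}\ge g_k\ge\max\{4\kappa,25/\epsilon\}$. Hence $t_k$ lies between $\lambda_{k+1}$ and $\lambda_k$, at distance at least $\delta/4$ from both.

We claim that for every $r>0$,
\begin{equation}\label{eq:count}
\#\{i:|\lambda_i-t_k|\le r\}\le12r/g_k .
\end{equation}
If $r<\delta/4$, the set is empty. Otherwise $[t_k-3r,t_k+3r]$ contains $q\ge2$ eigenvalues, among them $\lambda_k$ and $\lambda_{k+1}$. The definition of $g_k$ gives $(q-1)g_k\le6r$, and \eqref{eq:count} follows.

Let $w_0,\ldots,w_L$ be the windows containing $t_k$, starting from the root. By \eqref{eq:count}, $\rank\phi_{w_s}(A)\le36|w_s|/g_k$. Consequently, if $\rank Q_{w_{s-1}}\le\rank\phi_{w_{s-1}}(A)$, then the noise in both $M_{w_s}$ and $Y_{w_s}$ has norm at most
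\[
\frac{2C_0L}{\epsilon|w_s|}\cdot CL\cdot\frac{72|w_s|}{g_k}=\frac{C_2L^2}{\epsilon g_k}=:\zeta .
\]
The constant $C_2$ does not depend on $C_1$. Taking $C_1\ge18C_2$ ensures $9L^{3/2}\zeta\le\alpha_k$, and in particular $16L\zeta\le1$.

Let $\Pi_s$ be the spectral projection of $A$ for the plateau of $w_s$. We show by induction that
\begin{equation}\label{eq:induct}
\rank Q_{w_s}\le\rank\phi_{w_s}(A),\qquad\|(I-Q_{w_s})\Pi_s\|^2\le16s\zeta^2 .
\end{equation}
For $s=0$ we have $\lambda_1\le|w_0|+\kappa\le2|w_0|$, so $\phi_{w_0}(A)=I=Q_{w_0}$. For the inductive step, apply Lemma~\ref{lem:second} with $P=\Pi_{s-1}$, $Q=Q_{w_{s-1}}$, $H=\phi_{w_s}(A)$ and $\vartheta^2=16(s-1)\zeta^2\le\zeta$. Its first part gives the rank bound. A unit vector $u$ in the range of $\Pi_s$ satisfies $Hu=u$, so its second part gives
\[
\|(I-Q_{w_s})u\|^2=\|(I-Q)u\|^2+\|(Q-Q_{w_s})u\|^2\le16(s-1)\zeta^2+(4\zeta)^2 .
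\]
This proves \eqref{eq:induct}.

The matrix $\psi_{w_s}(A)$ has norm at most $1$, and its range lies in that of $\Pi_{s-1}$. Thus \eqref{eq:induct} yields $\|Y_{w_s}-\psi_{w_s}(A)\|\le8\sqrt L\zeta+\zeta$. Next, $h_{w_0}(A)=I$ because $A\succeq0$. Also $h_{w_L}(A)=P_k$, because $h_{w_L}$ passes from $0$ to $1$ within distance $2/\epsilon<\delta/4$ of $t_k$. Therefore $P_k=I+\sum_{s=1}^L\psi_{w_s}(A)$, and $\|\hP_k-P_k\|\le9L^{3/2}\zeta\le\alpha_k$.
\end{proof}

\subsection{From Subspaces to a Single Basis}
The estimates $\hP_k$ need not be consistent with one another, and their accuracies may differ greatly. Rounding loses only a logarithmic factor in each of them.

\begin{lemma}\label{lem:round}
If $\|\hP_k-P_k\|\le\alpha_k$ for all active cuts, then $\|\tP_k-P_k\|\le8L\alpha_k$ for all active cuts.
\end{lemma}
\begin{proof}
For a set of indices $B$, let $P_B$ and $\tP_B$ project onto the corresponding columns of $U$ and $\tU$. Every recursive call has the form $\texttt{Split}(B,\tP_B)$. Along a path of the recursion, the tolerances of the chosen cuts are nondecreasing powers of $2$. By the median rule, each value occurs at most $\lceil\log_2d\rceil\le L$ times. Hence, summing over the cuts $k'$ on the path up to and including $k$,
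\begin{equation}\label{eq:path}
\sum\alpha_{k'}\le2L\alpha_k,\qquad\sum\alpha_{k'}^2\le\tfrac43L\alpha_k^2 .
\end{equation}

We show by induction on the depth that, when $B$ is split at $k$,
\begin{equation}\label{eq:leak}
\|\tP_{B_-}P_{B_+}\|\le4\alpha_k,\qquad\|\tP_{B_+}P_{B_-}\|\le4\alpha_k .
\end{equation}
The projection $I-\tP_B$ is the orthogonal sum of the projections $\tP_{B'}$, where $B'$ ranges over the intervals split off on the way to $B$. By induction and \eqref{eq:path},
\[
\vartheta^2:=\|(I-\tP_B)P_B\|^2\le16\cdot\tfrac43L\alpha_k^2\le\alpha_k/2 .
\]
Since $0\preceq P_k-P_{B_+}\preceq I-P_B$ and $\|(I-P_B)\tP_B\|=\vartheta$, the matrix $\tP_B\hP_k\tP_B$ differs from $\tP_BP_{B_+}\tP_B$ by at most $\zeta:=\alpha_k+\vartheta^2$. Apply Lemma~\ref{lem:second} with $P=P_B$, $Q=\tP_B$ and $H=P_{B_+}$, noting that $\vartheta^2+\zeta\le2\alpha_k$. Its first part shows that $Q'=\tP_{B_+}$, and the other two give \eqref{eq:leak}.

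Finally, each pair $i\le k<j$ is separated by exactly one call on the path up to $k$. Summing over these calls,
\[
(I-\tP_k)P_k=\sum_B(I-\tP_k)\,\tP_{B_-}P_{B_+}\,P_k .
\]
The lemma follows from \eqref{eq:leak} and \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Corollary~\ref{cor:dp}. The algorithm performs $O(dL)$ matrix operations in dimension $O(d)$. Assume $\mathcal{G}$. For active cuts, \eqref{eq:main} follows from Lemmas~\ref{lem:zoom} and~\ref{lem:round}. An inactive cut has $g_k\le\tg_k+2\kappa=O(L^{9/2}/\epsilon)$, and then \eqref{eq:main} holds because $\|\tP_k-P_k\|\le1$.
\end{proof}

\subsection{Accuracy for All Weights and Norms}
The arguments of this part are deterministic.

\begin{lemma}\label{lem:width}
Every $\gamma$-block $\{i,\ldots,j\}$ satisfies $\lambda_i-\lambda_j\le2\gamma(j-i)$.
\end{lemma}
\begin{proof}
Each cut $k$ inside the block has $g_k\le\gamma$. So it belongs to a run of cuts $\{i',\ldots,j'-1\}$ with $\lambda_{i'}-\lambda_{j'}\le\gamma(j'-i')$. Every cut of this run has mean gap at most $\gamma$, and hence the run lies inside the block. A minimal cover of $\{i,\ldots,j-1\}$ by such runs uses each cut at most twice. Summing over the cover proves the claim.
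\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:basis} and of part 1 of Theorems~\ref{thm:opt} and~\ref{thm:local}]
Let $T=U^\top\tU$, and let $T_\gamma$ be its block diagonal part with respect to the $\gamma$-blocks. We first show that
\begin{equation}\label{eq:pinch}
\|T-T_\gamma\|\le\frac{C\ell^{11/2}}{\epsilon\gamma}.
\end{equation}
The two off-diagonal corners of $T$ at a cut $k$ have norm $\|\tP_k-P_k\|$. Halve the list of $\gamma$-blocks recursively. This writes $T-T_\gamma$ as a sum of at most $\lceil\log_2d\rceil$ matrices, one for each depth. Each of them is a direct sum of matrices $\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$, where $X,X'$ are submatrices of the corners at a cut with $g_k>\gamma$. Thus \eqref{eq:main} implies \eqref{eq:pinch}.

In the setting of Corollary~\ref{cor:basis}, all mean gaps are at least $g$, so $T_{g/2}$ is the diagonal of $T$. Choose the signs that make this diagonal nonnegative. The columns of $T$ are unit vectors, so $\|T_{g/2}-I\|\le\|T-T_{g/2}\|$. The corollary follows from \eqref{eq:pinch}.

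For Theorem~\ref{thm:opt}, let $\gamma_s=2^s/\epsilon$, $X_0=T_{\gamma_0}$ and $X_s=T_{\gamma_s}-T_{\gamma_{s-1}}$. Since $T_\gamma=T$ for $\gamma\ge\lambda_1$, we have $T=\sum_sX_s$ with $O(\ell)$ terms. By \eqref{eq:pinch} and $\|X_0\|\le1$, every term satisfies $\|X_s\|=O(\ell^{11/2}/(\epsilon\gamma_s))$. Moreover, $X_s$ commutes with every diagonal matrix that is constant on the $\gamma_s$-blocks. Hence
\[
\uin{\tU D\tU^\top-UDU^\top}=\uin{[T,D]}\le\sum_s2\|X_s\|\osc_{\gamma_s}(D)=O(\ell^{13/2})\,\Phi(D).
\]

For Theorem~\ref{thm:local}, let $D$ have $k$ ones followed by zeros, and let $\gamma\ge1/\epsilon$. Then $\osc_\gamma(D)=0$ unless some $\gamma$-block $\{i,\ldots,j\}$ has $i\le k<j$. In that case $\osc_\gamma(D)\le\nu(\min\{k-i+1,j-k\})$, and Lemma~\ref{lem:width} gives
\[
\frac1{\epsilon\gamma}\le\min\Big\{1,\frac{2(j-i)}{\epsilon(\lambda_i-\lambda_j)}\Big\}.
\]
So $\Phi(D)\le2\Psi_k(S)$.
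\end{proof}

\subsection{Matching Lower Bounds}
In both proofs we choose coordinates so that $U=I$. The first proof encodes random signs in a small rotation of every block. The following lemma shows that a private algorithm leaves these signs uncertain.

\begin{lemma}\label{lem:signs}
Let $\xi$ be uniform on $\{\pm1\}^m$. Suppose that the conditional laws of $Y$ given any two values of $\xi$ are within a factor $e^{m/8+4}$ of each other. Then $\frac1m\sum_j\mathrm{Var}(\xi_j\mid Y)\ge e^{-8}$ almost surely.
\end{lemma}
\begin{proof}
The posterior of $\xi$ is within a factor $e^{m/8+4}$ of the uniform distribution. If $m<32$, each $\xi_j$ takes each sign with posterior probability at least $e^{-8}/2$, which suffices. Otherwise let $\mu=\bE[\xi\mid Y]$. By Jensen's inequality,
\[
e^{\|\mu\|^2}\le\bE\big[e^{\langle\mu,\xi\rangle}\mid Y\big]\le e^{m/8+4}\,e^{\|\mu\|^2/2}.
\]
Thus $\|\mu\|^2\le m/4+8\le m/2$, and the average variance is at least $1/2$.
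\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:opt}]
Fix $\gamma\ge1/\epsilon$ with $\osc_\gamma(D)>0$. Obtain $D_0$ from $D$ by subtracting, in each $\gamma$-block, a median of its entries. Then $\uin{D_0}\ge\osc_\gamma(D)$. After possibly negating $D$ and the output of $\mathcal{A}$, the positive part of $D_0$ satisfies $\uin{D_0^+}\ge\uin{D_0}/2$. In a block $B$, let $I_B$ be the set of indices where $D_0$ is positive, and let $J_B=B\setminus I_B$. Note that $|J_B|\ge|B|/2$.

\emph{The rotations.} Let $W$ be the $d\times d$ matrix with independent uniform entries $W_{ji}=\pm|J_B|^{-1/2}$ for $j\in J_B$, $i\in I_B$ and every block $B$, and with zeros elsewhere. Each diagonal block of $W$ has norm larger than $C(1+s)$ with probability at most $2e^{-s^2}$ \cite[Theorem 4.4.5]{Ver}. By a union bound, there is $\omega$ with $1\le\omega=O(\sqrt{\log d})$ and $\bE\|W\|^3\le\omega^3$. Define
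\[
\theta=\frac{e^{-8}}{96\,\omega^3\epsilon\gamma},\qquad K=\theta(W-W^\top),\qquad R=2(I-K)^{-1}-I .
\]
Here $K$ is antisymmetric, $\|K\|=\theta\|W\|$ and $\|(I-K)^{-1}\|\le1$. The matrix $R$ is orthogonal and block diagonal. Let $Y=\mathcal{A}(RS)$, and let $\mathcal{E}$ be the maximum over $W$ of $\bE[\,\uin{Y-RDR^\top}\mid W]$. We may assume that $\mathcal{E}$ is finite.

\emph{Each column is hidden.} Change one column $i\in I_B$ of $W$, obtaining $K'$ and $R'$. Then
\[
R-R'=2(I-K)^{-1}(K-K')(I-K')^{-1}
\]
is supported on $B$, has rank at most $2$, and has trace norm at most $8\theta$. By Lemma~\ref{lem:width}, the restriction of $\Lambda$ to $B$ is within $\gamma|B|\le2\gamma|J_B|$ of a multiple of the identity. So $\Delta=R\Lambda R^\top-R'\Lambda R'^\top$ has rank at most $4$, and
\[
\|\Delta\|_*\le32\theta\gamma|J_B|\le|J_B|/(8\epsilon).
\]
Write $\Delta=\Delta^+-\Delta^-$ for its positive and negative parts. These are the covariance matrices of two samples with at most $\|\Delta\|_*+4$ records in total, and $R\Lambda R^\top+\Delta^-=R'\Lambda R'^\top+\Delta^+$. Since $\mathcal{A}$ is private and covariance-based, the law of $Y$ changes by a factor of at most $e^{|J_B|/8+4}$. This remains true after averaging over the other columns. Lemma~\ref{lem:signs} gives
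\begin{equation}\label{eq:var}
\sum_{j\in J_B}\mathrm{Var}(W_{ji}\mid Y)\ge e^{-8}\qquad\text{for all }B\text{ and }i\in I_B .
\end{equation}

\emph{Uncertainty forces error.} We have $\|R-I\|\le2\|K\|$ and $\|R-I-2K\|\le2\|K\|^2$. As $R$ commutes with $D-D_0$,
\[
RDR^\top=D+2[K,D_0]+E,\qquad\uin{E}\le8\theta^2\|W\|^2\,\uin{D_0}.
\]
Choose a nonnegative diagonal matrix $X$ of dual norm $1$ with $\langle X,D_0^+\rangle=\uin{D_0^+}$. Let $\chi$ be the indicator of the event $\|\bE[W\mid Y]\|\le2\omega$. By Markov's inequality, $\bE\chi\ge1/2$. Consider the test matrix
\[
F=\chi\cdot\big(W-\bE[W\mid Y]\big)X .
\]
It satisfies $\bE[F\mid Y]=0$, and its dual norm is at most $\|W\|+2\omega$. Therefore
\[
3\omega\,\mathcal{E}\ \ge\ \bE\langle RDR^\top-Y,F\rangle\ \ge\ 2\,\bE\langle[K,D_0],F\rangle-24\theta^2\omega^3\,\uin{D_0}.
\]
For $j\in J_B$ and $i\in I_B$ we have $[K,D_0]_{ji}=\theta W_{ji}(D_{ii}-D_{jj})$ and $D_{ii}-D_{jj}\ge(D_0^+)_{ii}$. By \eqref{eq:var},
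\[
2\,\bE\langle[K,D_0],F\rangle\ge2\theta e^{-8}\,\langle X,D_0^+\rangle\,\bE\chi\ge\tfrac12\theta e^{-8}\,\uin{D_0}.
\]
Since $\epsilon\gamma\ge1$, we have $24\theta\omega^3\le e^{-8}/4$. We conclude that
\[
\mathcal{E}\ge\frac{\theta e^{-8}}{12\omega}\,\uin{D_0}\ge\frac{c}{\log^2d}\cdot\frac{\osc_\gamma(D)}{\epsilon\gamma}.
\]
It remains to choose $\gamma$ so that the last ratio is at least $\Phi(D)/2$.
\end{proof}

The second proof is a packing argument in the style of \cite{HT,CSS}, centered at the given sample.

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:local}]
Let $i\le k<j$ attain the maximum in $\Psi_k(S)$. Let $I'$ be the smaller of the sets $\{i,\ldots,k\}$ and $\{k+1,\ldots,j\}$, and let $J'$ be the other. Write $r=|I'|$ and $m=|J'|$, so that $r\le m$ and $j-i\le2m$.

\emph{The packing.} A uniformly random $m\times r$ matrix $W$ with orthonormal columns is the polar factor of a standard Gaussian matrix $G$. By symmetry, $\bE[G\mid W]=aW$ with $a=\bE\|G\|_*/r$, and $a=\Omega(\sqrt m)$ because $\|G\|_*\ge\|G\|_F^2/\|G\|$. For a fixed $W'$ with orthonormal columns, Jensen's inequality gives $\bE e^{s\langle W,W'\rangle}\le e^{s^2r/(2a^2)}$. Hence the event $\|W-W'\|_F^2<r$, which is the event $\langle W,W'\rangle>r/2$, has probability at most $\min\{1/2,e^{-c_0rm}\}$ for an absolute constant $c_0>0$. A greedy choice yields a family $\mathcal{W}$ of at least $\max\{2,e^{c_0rm}\}$ such matrices with $\|W-W'\|_F^2\ge r$ for all distinct members. As $\|W-W'\|\le2$, the $r$ singular values of $W-W'$ have average at least $1/2$. By majorization, $\uin{W-W'}\ge\nu(r)/2$.

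\emph{The samples.} View each $W$ as a $d\times d$ matrix supported on $J'\times I'$, and let $t=\lceil c_0m/(4\epsilon)\rceil$. Form $S_W$ by adding to $S$
\begin{itemize}
\item $100t$ copies of each of the basis vectors $e_1,\ldots,e_k$, and
\item $t$ copies of $(e_q+We_q)/\sqrt2$ for each $q\in I'$.
\end{itemize}
At most $101kt=O(kd/\epsilon)$ records are added. The covariance matrix of $S_W$ is $A_W=\Lambda+100tP_k+E_W$, where $0\preceq E_W\preceq tI$. By Weyl's inequality, every difference of eigenvalues across the cut $k$ grows by at least $99t$. By the Davis--Kahan theorem, the projection $P_W=P_k(S_W)$ satisfies $\|P_W-P_k\|\le1/99$.

\emph{Separation.} Let $\Delta=A_{W'}-A_W$. Then $\uin{\Delta}\le2t\,\uin{W-W'}$, and the $J'\times I'$ submatrix of $[P_k,\Delta]$ is $\pm\frac t2(W'-W)$. Each $P_W$ commutes with $A_W$, so
\[
\uin{[P_W-P_{W'},A_W]}=\uin{[P_{W'},\Delta]}\ge\Big(\frac12-\frac4{99}\Big)t\,\uin{W-W'}\ge\frac t8\,\nu(r).
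\]
The matrix $P_W-P_{W'}$ is supported on the coordinates $i,\ldots,j$. These coordinates span an invariant subspace of $A_W$, on which its spectrum has width at most $\lambda_i-\lambda_j+101t$. Therefore
\[
\uin{P_W-P_{W'}}\ge\sigma:=\frac{t\,\nu(r)}{8(\lambda_i-\lambda_j+101t)}=\Omega(\Psi_k(S)).
\]

\emph{Privacy.} Let $p$ be the maximum over $W$ of $\Pr[\,\uin{\mathcal{A}(S_W)-P_W}\ge\sigma/2\,]$. Any two of the samples differ by at most $2rt$ additions and removals, and the open balls of radius $\sigma/2$ around the $P_W$ are disjoint. Hence
\[
p\ge(|\mathcal{W}|-1)\,e^{-2\epsilon rt}(1-p)\ge\tfrac12e^{c_0rm/2-2r}(1-p)\ge\tfrac12e^{-2/c_0}(1-p),
\]
where the last step uses $m\ge r$. So $p=\Omega(1)$, and the expected error on some $S_W$ is at least $p\sigma/2$.
\end{proof}

\begin{remark}
Take $i=k$ and $j=k+1$ in this construction. It then consists of two samples at distance $O(1/\epsilon)$, so the argument also applies to $(\epsilon,\delta)$-private algorithms with $\delta\le c\epsilon$. It gives spectral error $\Omega(\min\{1,1/(\epsilon(\lambda_k-\lambda_{k+1}))\})$. Thus the error in Corollary~\ref{cor:basis}, which covers the whole eigenbasis under pure privacy, nearly matches the local lower bound for the least stable subspace alone under approximate privacy.
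\end{remark}

\section{Discussion}
We determined the cost of pure privacy for the principal subspaces of every sample, up to logarithmic factors. The cost is governed by the mean gaps, and one published basis attains it for all ranks and norms. Since the noisy eigenvalues are already paid for, the algorithm may also publish $\tilde A=\tU\tilde\Lambda\tU^\top$, where $\tilde\Lambda=\mathrm{diag}(\tl)$. Theorem~\ref{thm:opt} then gives, for all functions $f$ simultaneously,
\[
\uin{f(\tilde A)-f(A)}\le\uin{f(\tilde\Lambda)-f(\Lambda)}+\tO\big(\Phi(f(\Lambda))\big).
\]

Several questions remain. We did not optimize the logarithmic factors, and we do not know whether they must depend on $\lambda_1$. Our algorithm uses a full eigendecomposition, so unlike the method of \cite{GG} it does not benefit from sparse data. For general weights, our lower bound covers only covariance-based algorithms. Finally, Lemma~\ref{lem:width} relies on the noise growing linearly with the number of eigenvalues in a window. Gaussian noise grows like the square root of this number, so an analogue of Theorem~\ref{thm:opt} for approximate privacy would need a different argument.

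\end{document}
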